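# Constrained Best Approximation in Hilbert Space, One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set in a real Hilbert space, let $A$ be a bounded linear map into $\mathbf R^n$, and let $d$ be an interior point of $AC$. Then the best approximation to $x$ from $\{c\in C\mid Ac=d\}$ has the form $P_C(x+A^*y)$. For cones, this is the characterization at interior data points of Chui, Deutsch, and Ward and of Micchelli and Utreras. We prove it by imposing the $n$ conditions one at a time, each by the intermediate value theorem. The proof needs no separation theorem, differentiation, or compactness argument. It also yields the formula for the best nonnegative interpolant in $L_2(\mu)$ for any finite consistent set of data. We include the characterization under the conical hull intersection property, and treat interior data in an arbitrary Hilbert space by adding one weak limit.

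*AMS classification:* Primary 41A65; Secondary 41A29, 41A05.
*Key words and phrases:* Best constrained interpolation, Metric projection, Data cone, Conical hull.

## 1. Introduction

In shape-preserving interpolation one seeks a function that matches given data, has a prescribed shape, and is as close as possible to a given function. Abstractly, the problem is

$$\inf\{\|x-k\|\mid k\in K\},\qquad K=C\cap V,\qquad V=\{z\in X\mid Az=d\},$$

where the convex set $C$ describes the shape and the linear equation $Az=d$ describes the data. The metric projection $P_C$ is often explicit while $P_K$ is not, so one would like to know that

$$P_K(x)=P_C(x+A^*y)\qquad\text{for some } y. \tag{1.1}$$

Chui, Deutsch, and Ward [5] characterize $P_K(x)$ in two stages. The first describes best approximations from an intersection of convex sets with the conical hull intersection property, CHIP [5, Theorem 2.1]. This stage is a dual restatement of the property. The work lies in the second stage, which shows that (1.1) holds when $C$ is a closed convex cone, the data are finite, and $d$ is interior to the data cone $AC$ [5, Theorem 3.2 with Lemmas 3.1 and 3.4]. Their proof uses Baire's theorem, an approximation argument to verify CHIP, and a theorem of Dieudonné on closed sums.

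Micchelli and Utreras [13] had obtained (1.1) under an equivalent hypothesis. General convex sets are treated in [6], [8], and [7, Chapter 10]. Shorter proofs than that of [5] come from Lagrange or Fenchel duality [3], [14], from the subdifferential sum rule (see, e.g., [10]), or from the penalty method (see, e.g., [9]). Each of these finds the whole vector $y$ at once, by a separation theorem or by compactness.

In this paper we find $y$ one coordinate at a time. For a single condition $\langle z,a\rangle=\beta$, move $x$ in the direction $a$ until $P_C(x+ta)$ satisfies the condition. This works for *every* closed convex set with points on both sides of the hyperplane, and for *every* $x$. It can therefore be repeated, and the shifts add up to $A^*y$. That is the entire proof.

The single step is familiar from projection algorithms; see [2, Theorem 6.27] for boxes and [15] for polyhedra. Proceeding one dimension at a time also recalls the proof of the Hahn–Banach theorem. Our contribution is the observation that iterating this step proves (1.1), which we have not seen elsewhere. The theorems themselves are known.

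Section 2 gives the first stage of [5] by the standard bipolar argument, for which we claim no novelty. Section 3 contains the new proof, in Lemmas 3.1 and 3.2 and Theorem 3.1; these do not use CHIP or dual cones. Section 4 deduces the main $L_2$ result of [5], Section 5 allows infinitely many conditions, and Section 6 compares the proof with earlier ones. No result of [5] is assumed.

Throughout, $X$ and $Y$ are real Hilbert spaces, $A\colon X\to Y$ is bounded and linear, $C\subset X$ is closed and convex, and $K=C\cap V$ is nonempty. We write $\mathcal R(A^*)$ for the range of the adjoint and $\overline{\operatorname{con}}\,S$ for the smallest closed convex cone containing $S$. We take for granted that the metric projection onto a nonempty closed convex set is well defined and continuous [7].

## 2. Dual Cones and Property CHIP

The *dual cone* of a nonempty set $S\subset X$ is the closed convex cone

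$$S^0=\{u\in X\mid\langle u,s\rangle\le0\text{ for all }s\in S\}.$$

For convex $S$ and $p\in S$, the classical criterion for nearest points [7] is

$$p=P_S(x)\iff x-p\in(S-p)^0. \tag{2.1}$$

If $S$ is a convex cone, testing against the points $0$ and $2p$ of $S$ shows that

$$(S-p)^0=S^0\cap p^\perp. \tag{2.2}$$

**Lemma 2.1.** *For every nonempty $S\subset X$, $S^{00}=\overline{\operatorname{con}}\,S$.*

**Proof.** Let $W=\overline{\operatorname{con}}\,S$. Clearly $W\subset S^{00}$. If $z\in S^{00}$, then by (2.1) and (2.2) the vector $r=z-P_W(z)$ lies in $S^0$ and is orthogonal to $P_W(z)$. Thus $\|r\|^2=\langle r,z\rangle\le0$, and $z\in W$. ∎

**Definition** [5]. A family of convex sets $K_i$ with nonempty intersection $S$ has *property CHIP* if $\overline{\operatorname{con}}(S-k)=\bigcap_i\overline{\operatorname{con}}(K_i-k)$ for all $k\in S$.

**Theorem 2.1.** *Let $\{K_i\mid i\in I\}$ be any family of convex sets with nonempty intersection $S$. For $k\in S$, let $N_k$ be the closure of the set $\sum_i(K_i-k)^0$ of finite sums. The family has property CHIP if and only if $(S-k)^0=N_k$ for all $k\in S$. In that case, for $x\in X$ and $k\in S$, we have $k=P_S(x)$ if and only if $x-k\in N_k$.*

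**Proof.** By Lemma 2.1, two closed convex cones are equal exactly when their dual cones are equal. By the same lemma, the dual cone of $(S-k)^0$ is $\overline{\operatorname{con}}(S-k)$, and that of $N_k$ is

$$\bigcap_i(K_i-k)^{00}=\bigcap_i\overline{\operatorname{con}}(K_i-k).$$

The last assertion is (2.1). ∎

The following consequence contains Theorems 3.1 and 3.2 of [5] as stated there.

**Corollary 2.1.** *Let $C$ be a cone, $x\in X$, $k\in K$, and $D_k=(C^0\cap k^\perp)+\mathcal R(A^*)$. If $\{C,V\}$ has property CHIP, then $k=P_K(x)$ if and only if $x-k\in\overline{D_k}$. If $D_k$ is also closed, the following are equivalent:*

1. $k=P_K(x)$;
2. $x-k\in D_k$;
3. $k=P_C(x+A^*y)$ *for some* $y\in Y$.

**Proof.** Apply Theorem 2.1, using (2.2) and $(V-k)^0=(\ker A)^\perp=\overline{\mathcal R(A^*)}$. Statements (2) and (3) are always equivalent, by (2.1) and (2.2). ∎

## 3. Interpolation from a Convex Set

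Everything in the proof of (1.1) rests on one inequality.

**Lemma 3.1.** *Let $x,u\in X$ and $p\in C$. Then $p=P_C(x+u)$ if and only if*

$$\|x-p\|^2+2\langle u,c-p\rangle\le\|x-c\|^2\qquad\text{for all }c\in C. \tag{3.1}$$

*In particular, if $p=P_C(x+A^*y)$ and $Ap=d$, then $p=P_K(x)$.*

**Proof.** Expanding $\|x+u-p\|^2\le\|x+u-c\|^2$ gives (3.1). If $u=A^*y$ and $Ap=d$, the inner product in (3.1) vanishes for all $c\in K$. ∎

We first impose a single condition.

**Lemma 3.2.** *Let $H=\{z\mid\langle z,a\rangle=\beta\}$, and suppose that there are $c_-,c_+\in C$ with $\langle c_-,a\rangle<\beta<\langle c_+,a\rangle$. Then for each $x\in X$ there is $t\in\mathbf R$ such that*

$$P_{C\cap H}(x)=P_C(x+ta).$$

**Proof.** The function $g(t)=\langle P_C(x+ta),a\rangle$ is continuous. By (3.1),

$$2t\,\bigl(\langle c,a\rangle-g(t)\bigr)\le\|x-c\|^2\qquad(c\in C,\ t\in\mathbf R).$$

Taking $c=c_+$ shows that $g(t)>\beta$ for large positive $t$. Taking $c=c_-$ shows that $g(t)<\beta$ for large negative $t$. Hence $g(t)=\beta$ for some $t$, and Lemma 3.1, applied to the single condition defining $H$, finishes the proof. ∎

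To repeat this step we need only be able to cross to the other side of $d$.

**Definition.** The data vector $d$ is *two-sided* for $C$ if for each $c\in C$ there are $c'\in C$ and $\varepsilon>0$ with

$$Ac'-d=-\varepsilon(Ac-d). \tag{3.2}$$

Every interior point of $AC$ is two-sided, since $d-\varepsilon(Ac-d)\in AC$ for small $\varepsilon$. The same is true of every point interior to $AC$ relative to its affine hull. (In finite dimensions (3.2) is the usual test for the relative interior [14, Theorem 6.4], but we do not need the converse.)

We can now prove the main theorem.

**Theorem 3.1.** *Let $Y$ be finite-dimensional and let $d$ be two-sided for $C$; for instance, let $d\in\operatorname{int}AC$. Then for each $x\in X$ there is $y\in Y$ with*

$$P_K(x)=P_C(x+A^*y).$$

*The vectors $y$ with this property are exactly the solutions of $AP_C(x+A^*y)=d$.*

**Proof.** Take $Y=\mathbf R^n$, so that $Az=(\langle z,x_1\rangle,\dots,\langle z,x_n\rangle)$ and $A^*y=\sum_j y_jx_j$. Put

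$$H_j=\{z\mid\langle z,x_j\rangle=d_j\},\qquad C_0=C,\qquad C_j=C_{j-1}\cap H_j.$$

These sets are closed and convex, and they contain $C_n=K$. For each $j$ and each $z\in X$ there is a $t$ such that

$$P_{C_j}(z)=P_{C_{j-1}}(z+tx_j). \tag{3.3}$$

Indeed, if $C_{j-1}\subset H_j$, take $t=0$. Otherwise choose $c\in C_{j-1}\setminus H_j$. The point $c'$ in (3.2) also lies in $C_{j-1}$, and is strictly on the other side of $H_j$. So Lemma 3.2 applies to $C_{j-1}$.

Using (3.3) for $j=n,n-1,\dots,1$ in turn, we get

$$P_K(x)=P_{C_{n-1}}(x+y_nx_n)=P_{C_{n-2}}(x+y_nx_n+y_{n-1}x_{n-1})=\dots=P_C\Bigl(x+\sum_{j=1}^ny_jx_j\Bigr).$$

The last assertion follows from Lemma 3.1. ∎

In [5], property CHIP and the closedness of $D_k$ are established first, in order to reach (1.1). Here they follow from it. The next implication is part of the equivalence between (1.1) and "strong CHIP" due to Deutsch, Li, and Ward [8].

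**Corollary 3.1.** *Let $Y$ be arbitrary, and suppose that (1.1) holds for every $x\in X$. Then*

$$(K-k)^0=(C-k)^0+\mathcal R(A^*)\qquad(k\in K). \tag{3.4}$$

*The sum on the right is therefore closed, and $\{C,V\}$ has property CHIP. In particular, if $C$ is a cone, $Y$ is finite-dimensional, and $d\in\operatorname{int}AC$, then statements (1)–(3) of Corollary 2.1 are equivalent.*

**Proof.** If $u\in(K-k)^0$, then $k=P_K(k+u)=P_C(k+u+A^*y)$ for some $y$. By (2.1), $u+A^*y\in(C-k)^0$. This gives the first of the inclusions

$$(K-k)^0\subset(C-k)^0+\mathcal R(A^*)\subset\overline{(C-k)^0+(V-k)^0}\subset(K-k)^0,$$

and the other two are immediate. Thus all these sets coincide, and Theorem 2.1 gives property CHIP. The last statement follows from Theorem 3.1 and Corollary 2.1. ∎

**Remark.** The induction also works directly under the hypothesis of Micchelli and Utreras, as recorded in [5]. There $C$ is a cone, the $x_j$ are linearly independent, and no nonzero $A^*y\in C^0$ has $\langle y,d\rangle\ge0$.

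Suppose that Lemma 3.2 applies at the first $j-1$ steps but not at step $j$, and fix $k\in K$. Then $C_{j-1}$ lies on one side of $H_j$, so one of $\pm x_j$ belongs to $(C_{j-1}-k)^0$. By (3.4) for the first $j-1$ conditions, $A^*y\in C^0\cap k^\perp$ for some $y$ with $y_j=\pm1$. Then $A^*y\neq0$ and $\langle y,d\rangle=\langle A^*y,k\rangle=0$, contrary to the hypothesis.

## 4. Positive Interpolation

Let $(T,\mu)$ be any measure space, let $x_1,\dots,x_n\in L_2(\mu)$, and let $Az=(\langle z,x_j\rangle)_{j=1}^n$. We assume only that

$$K=\{k\in L_2(\mu)\mid k\ge0,\ Ak=d\}$$

is nonempty. Relations between functions are understood almost everywhere.

Let $\Omega$ be the union of the supports of the members of $K$. Since supports are defined only up to null sets, we take this to mean a measurable set such that, for $u\in L_2(\mu)$,

$$u=0\text{ on }\Omega\iff uk=0\text{ for all }k\in K. \tag{4.1}$$

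The remark after the theorem shows that such a set exists. Taking $u=k\chi_{T\setminus\Omega}$ shows that each $k\in K$ vanishes off $\Omega$.

The following is Theorem 4.2 of [5], which extends a result of Micchelli, Smith, Swetits, and Ward [12].

**Theorem 4.1.** *Let $\Gamma=T$ if $x_1,\dots,x_n$ are linearly independent over $\Omega$, and let $\Gamma=\Omega$ otherwise. For each $x\in L_2(\mu)$, the equations*

$$\Bigl\langle\Bigl(x+\sum_{i=1}^n\alpha_ix_i\Bigr)_+\chi_\Gamma,\;x_j\Bigr\rangle=d_j\qquad(j=1,\dots,n)$$

*have a solution $\alpha\in\mathbf R^n$, and every solution satisfies $P_K(x)=\bigl(x+\sum_i\alpha_ix_i\bigr)_+\chi_\Gamma$.*

**Proof.** Let $C$ be the cone of nonnegative functions in $L_2(\mu)$ that vanish off $\Gamma$. Then $K=C\cap V$, and pointwise minimization gives $P_C(z)=z_+\chi_\Gamma$. By Theorem 3.1 it suffices to show that $d$ is two-sided for $C$. Put

$$L=\{h\in L_2(\mu)\mid |h|\le\lambda k\text{ for some }\lambda>0,\ k\in K\}.$$

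This set contains $K$, and it is a linear subspace because $K$ is convex.

Suppose that $\alpha\perp AL$, and let $u=\sum_i\alpha_ix_i$. Testing against $h=k\operatorname{sgn}u$ gives $\int|u|k\,d\mu=0$ for all $k\in K$, so $u=0$ on $\Omega$. By the choice of $\Gamma$, it follows that $u=0$ on $\Gamma$, and hence $\alpha\perp AC$. Since $AL$ is a subspace of $\mathbf R^n$, this proves $AC\subset AL$.

Given $c\in C$, we may therefore write $Ac-d=Ah$ with $|h|\le\lambda k$ and $k\in K$. Then $c'=k-h/\lambda$ lies in $C$ and satisfies (3.2) with $\varepsilon=1/\lambda$. ∎

Perturbations dominated by a feasible function already occur in [5, proof of Theorem 4.1]. Passing to the cone $C$ is an instance of the reduction to a face studied in [8] and [11].

**Remark.** To construct $\Omega$, let $w=\sum_ix_i^2$. Choose $k_1,k_2,\ldots\in K$ so that $U=\bigcup_m\{k_m>0\}$ has the largest possible measure with respect to the finite measure $w\,d\mu$. The maximum is attained because a countable union of such sets is again such a set. Put $\Omega=U\cup\{w=0\}$.

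By maximality every $k\in K$ vanishes off $\Omega$, which gives one direction of (4.1). For the other, apply $uk=0$ to each $k_m$ and to $k_1+|u|\chi_{\{w=0\}}\in K$.

## 5. Infinitely Many Conditions

The implication from interior data to property CHIP in [5, Lemma 3.1] allows $Y$ to be infinite-dimensional. We recover it, in the stronger form (1.1), by passing to the limit in Theorem 3.1. This form is also a known consequence of convex duality [1]. Bounding the multipliers by the uniform boundedness principle is a standard device; compare [4].

**Theorem 5.1.** *Let $Y$ be any real Hilbert space and let $d\in\operatorname{int}AC$. Then (1.1) holds for every $x\in X$. Consequently (3.4) holds and $\{C,V\}$ has property CHIP.*

**Proof.** For each finite-dimensional subspace $E\subset Y$, apply Theorem 3.1 to the operator $P_EA$ and the data $P_Ed$, which inherit (3.2). We obtain $y_E\in E$ and $p_E=P_C(x+A^*y_E)$ with $Ap_E-d\perp E$. By (3.1),

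$$\|x-p_E\|^2+2\langle y_E,Ac-d\rangle\le\|x-c\|^2\qquad(c\in C). \tag{5.1}$$

Taking $c\in K$ shows that the $p_E$ are bounded. Every $v\in Y$ is a positive multiple of some $Ac-d$, so (5.1) gives $\sup_E\langle y_E,v\rangle<\infty$. By the uniform boundedness principle, the $y_E$ are bounded.

Order the subspaces by inclusion, and let $(p,y)$ be the weak limit of a subnet of $(p_E,y_E)$. Then $p\in C$, since $C$ is weakly closed. Also $Ap=d$, since $\langle Ap_E-d,v\rangle=0$ as soon as $v\in E$. The norm is weakly lower semicontinuous, so (5.1) holds with $(p,y)$ in place of $(p_E,y_E)$. By Lemma 3.1, $p=P_C(x+A^*y)=P_K(x)$. Corollary 3.1 gives the rest. ∎

## 6. Final Remarks

The shortest earlier proof of Theorem 3.1 known to us, for $d\in\operatorname{int}AC$, is the Lagrange multiplier argument. One supports the convex set

$$\{(Ac,s)\mid c\in C,\ s\ge\|x-c\|^2\}\subset\mathbf R^{n+1}$$

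at the point $(d,\|x-P_K(x)\|^2)$, shows that the hyperplane is not vertical, and normalizes. The existence of $y$ is then supplied by the supporting hyperplane theorem for a set that need not be closed. The usual proof of that theorem compares the interior of a convex set with the interior of its closure, separates nearby exterior points, and extracts a convergent sequence of unit normals.

The other routes carry similar costs. Minimizing the dual functional requires its derivative, a coercivity estimate, and compactness. The penalty method requires a sequence of auxiliary problems, a bound on their multipliers, and a passage to the limit.

Section 3 replaces these ingredients by a sign change of one continuous function of one real variable, applied at most $n$ times. Beyond the existence and continuity of metric projections, nothing else is used. The same argument covers relative interior data without a separate reduction, and this is why Theorem 4.1 needs neither property CHIP nor a maximal independent subset of the $x_j$.

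We have not treated the remaining results of [5], among them property CHIP for the positive cone, the polyhedral case, infinite interpolation at noninterior data, and the version for normed spaces.
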